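# Primal and Dual Second-Order Necessary Conditions for Bilevel Programs with Competing Lower-Level Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove primal and dual second-order necessary conditions for optimistic bilevel programs whose lower level may be nonconvex and may have several solutions. The upper-level data are locally Lipschitz. The lower level has $C^1$ data and locally bounded feasible sets, and it satisfies the Mangasarian–Fromovitz condition at its solutions. Our first approach keeps partial calmness but needs no directional derivative of the value function. It corrects and extends a theorem of Dardour, Lafhim and Kalmoun, which we show to be false as stated. Our second approach removes partial calmness for $C^3$ lower-level data under a constant rank condition. It compares competing lower-level responses at orders two, three and four, and it does not assume strong stability. Under further regularity conditions, this comparison describes exactly the parabolic arcs in the graph of the solution map.

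**Keywords.** Bilevel optimization; Constant rank; Nonconvex lower level; Partial calmness; Second-order conditions.

**2020 Mathematics Subject Classification.** 90C46, 90C31, 90C26.

## 1. Introduction

In a bilevel program, a leader optimizes over the optimal responses of a follower. We study the optimistic model

$$\min_{x,y}\{F(x,y)\mid G(x,y)\le 0,\ y\in S(x)\}, \tag{BOP}$$

where $S(x)$ is the set of global solutions of

$$\min_y\{f(x,y)\mid g(x,y)\le 0\}. \tag{$P[x]$}$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, $G=(G_1,\dots,G_p)$ and $g=(g_1,\dots,g_q)$. We write $Y(x)$ for the feasible set of $(P[x])$ and $\varphi(x)$ for its optimal value.

When $(P[x])$ is nonconvex, a small change of $x$ can make the follower switch between branches of local minimizers. Second-order conditions for (BOP) must then account for the curvature of the surfaces on which the switch occurs.

Dempe and Gadhi [7] obtained second-order conditions through an auxiliary set-valued mapping, and Mehlitz and Zemkoho [15] studied sufficient conditions. Liu, Xu and Zhang [14] differentiate a locally unique lower-level solution under the Mangasarian–Fromovitz, constant rank and strong second-order sufficient conditions. Khatana and Panda [13] also work with a solution function. Benko et al. [3] treat generalized equation constraints, which describe $S$ under convexity assumptions. For nonconvex followers with a fixed feasible set, Bai et al. [2] derive first-order conditions in directions along which the stationary point is locally unique.

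Our starting point is the paper of Dardour, Lafhim and Kalmoun [6]. Their main result, [6, Theorem 3.1], allows several lower-level solutions, but it assumes partial calmness and the existence of first and second directional derivatives of $\varphi$. Their dual version requires a smooth $\varphi$, and [6, Remark 3.2] doubts that a dual form can be derived otherwise. The related conditions of Rückmann and Shapiro [19] for generalized semi-infinite programs also rest on second-order directional differentiability of the value function. Partial calmness itself is restrictive, even for convex followers [9].

We improve on [6] in two ways. Both assume locally Lipschitz upper-level data, $C^1$ lower-level data, local boundedness of $Y$, and the Mangasarian–Fromovitz condition at the lower-level solutions.

First, under partial calmness, we remove the differentiability assumptions on $\varphi$ and obtain equivalent primal and dual conditions (Theorems 3.1 and 3.2). The inequality of [6] has to be modified, because it fails for a linear lower level in one variable (Example 3.1).

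Second, and mainly, we remove partial calmness when $f,g$ are $C^3$ and the active lower-level constraints have constant rank (Theorems 4.1 and 4.3). The new ingredient is a cubic comparison between branches that leave the same lower-level solution and have the same value to second order. Under additional regularity, the resulting system is exact for parabolic arcs (Theorem 4.2). In Example 4.1 it gives the sharp threshold for optimality, although partial calmness, strong stability and the KKT reformulation all fail. The system can be void for degenerate followers (Remark 4.1), and we do not claim sufficient conditions.

Section 2 collects the tools. Sections 3 and 4 develop the two approaches, and a short conclusion follows.

## 2. Preliminaries

### 2.1. Notations and constraint qualifications

Fix a feasible point $\bar z=(\bar x,\bar y)$ of (BOP), with active index sets $\bar I^G$ and $\bar I^g$. Put $\ell(x,y,w)=f(x,y)+w^\top g(x,y)$ and, for $y\in Y(x)$,

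$$\Lambda(x,y)=\{w\ge 0\mid \nabla_y\ell(x,y,w)=0,\ w^\top g(x,y)=0\}.$$

Derivatives without a subscript are taken in $z=(x,y)$ and are viewed as multilinear forms. Derivatives without a base point are evaluated at $\bar z$. Directions split as $d=(d_1,d_2)$ and $r=(r_1,r_2)$. Once $d_1$ is fixed, we write $\hat v=(d_1,v)$ for $v\in\mathbb R^m$.

We use the following conditions.

1. **LMFCQ** holds at $(x,y)$ if some $v$ satisfies $\nabla_yg_j(x,y)v<0$ for all active $j$.
2. **SOSC$(y,w)$**, for $w\in\Lambda(\bar x,y)$, holds if $\nabla^2_{yy}\ell(\bar x,y,w)(v,v)>0$ for every $v\ne0$ in the critical cone. This cone is given by $\nabla_yf(\bar x,y)v=0$ and $\nabla_yg_j(\bar x,y)v\le0$ for all active $j$.
3. **CR$_z$** holds if every subfamily of $\{\nabla g_j(z)\}_{j\in\bar I^g}$ has constant rank for $z$ near $\bar z$. **CR$_y$** is the same requirement for $\{\nabla_yg_j(z)\}_{j\in\bar I^g}$.

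Condition CR$_z$ holds if $g$ is affine, or if the full active gradients are linearly independent. Neither case forces unique multipliers.

Throughout the paper we assume:

- $\mathscr H(1)$: $f$ and $g$ are $C^1$, the sets $Y(x)$ lie in a fixed bounded set for $x$ near $\bar x$, and LMFCQ holds at $(\bar x,y)$ for every $y\in S(\bar x)$.
- $\mathscr H(2)$: $F$ and $G_i$, $i\in\bar I^G$, are Lipschitz near $\bar z$, and the other $G_i$ are continuous at $\bar z$.

Smoothness of $f$ and $g$ is implicit in [6, Theorem 3.1], through LMFCQ and the Lipschitz theorem for $\varphi$ used in its proof. Under $\mathscr H(1)$, we have $S(x)\neq\emptyset$ near $\bar x$ and $\Lambda(\bar x,y)\ne\emptyset$ for $y\in S(\bar x)$. Moreover, the set

$$K=\{(y,w)\mid y\in S(\bar x),\ w\in\Lambda(\bar x,y)\}$$

is compact [8].

### 2.2. Generalized differentiation

Let $\psi$ be Lipschitz near $\bar z$. Its Clarke derivative $\psi^\circ(\bar z,\cdot)$ is the support function of the compact convex set $\partial\psi(\bar z)$ [5]. Its Páles–Zeidan derivative [17] is

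$$\psi^{\circ\circ}(\bar z,d)=\limsup_{t\downarrow0}\frac{\psi(\bar z+td)-\psi(\bar z)-t\psi^\circ(\bar z,d)}{t^2/2}.$$

We abbreviate

$$D\psi(d,r)=\psi^\circ(\bar z,r)+\psi^{\circ\circ}(\bar z,d).$$

For $\psi\in C^2$, this equals $\nabla\psi\, r+\nabla^2\psi(d,d)$.

A *$(d,r)$-arc* is a map $z(t)=\bar z+td+\frac12t^2r+o(t^2)$, defined for all small $t>0$ and not necessarily continuous. Splitting the increment of $\psi$ at $\bar z+td$ gives, along any such arc,

$$\psi(z(t))\le\psi(\bar z)+t\psi^\circ(\bar z,d)+\tfrac12t^2D\psi(d,r)+o(t^2). \tag{2.1}$$

We only consider directions for which the Páles–Zeidan derivatives occurring in a statement are finite. For the primal statements this loses nothing: the value $+\infty$ makes the corresponding inequality unsolvable, and $-\infty$ can be replaced in (2.1) by any real number. Finally, let

$$I_0^G=\{i\in\bar I^G\mid G_i^\circ(\bar z,d)=0\},\qquad I_0^g=\{j\in\bar I^g\mid \nabla g_jd=0\}.$$

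### 2.3. Partial calmness and exact penalization

A local solution $\bar z$ is *partially calm with constant* $\kappa>0$ if it locally solves

$$\min\{\kappa F(x,y)+f(x,y)-\varphi(x)\mid G(x,y)\le0,\ g(x,y)\le0\}. \tag{LLVF$[\kappa]$}$$

The existence of such a $\kappa$ is equivalent to the partial calmness of Ye and Zhu [22].

### 2.4. Error bounds and a theorem of the alternative

Hoffman's lemma [10] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining relations. The constant depends only on the matrix. We also need a nonlinear version, whose argument is standard; compare [11, 16].

**Lemma 2.1.** *Let finitely many continuous functions $h_j(\xi,u)$ be $C^1$ near $(\bar\xi,\bar u)$, and let every subfamily of $\{\nabla_uh_j\}$ have constant rank there. Then there are $c>0$ and a neighborhood $U$ of $(\bar\xi,\bar u)$ with the following property. If a set*

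$$Z=\{u\mid h_j(\xi,u)=b_j\ (j\in E),\ \ h_j(\xi,u)\le b_j\ (j\notin E)\}$$

*contains a point $u^0$ with $(\xi,u^0)\in U$, then, whenever $(\xi,u)\in U$,*

$$\operatorname{dist}(u,Z)\le c\Big(\sum_{j\in E}|h_j(\xi,u)-b_j|+\sum_{j\notin E}(h_j(\xi,u)-b_j)^+\Big).$$

*Proof.* Let $u\notin Z$, and let $u'$ be a nearest point of $Z$. Since $|u-u'|\le|u-u^0|$, the point $u'$ is close to $\bar u$. Constant rank is a constraint qualification [11], so

$$\frac{u-u'}{|u-u'|}=\sum_{j\in B}\lambda_j\nabla_uh_j(\xi,u'),$$

where $B$ consists of active indices and $\lambda_j\ge0$ for $j\notin E$. By Carathéodory's theorem, these gradients may be taken linearly independent. They are then independent at $(\bar\xi,\bar u)$, so the $\lambda_j$ have a uniform bound. Multiplying by $u-u'$ gives, for small $U$,

$$|u-u'|\le\sum_{j\in B}\lambda_j(h_j(\xi,u)-b_j)+\tfrac12|u-u'|. \qquad\square$$

**Lemma 2.2.** *Let $P\subset\mathbb R^N$ be a nonempty polyhedron and $\mathscr A$ a compact set of affine functions. If no point of $P$ makes all members of $\mathscr A$ negative, then some finite convex combination of them is nonnegative on $P$.*

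*Proof.* The set $\operatorname{conv}\mathscr A$ is nonempty and compact. The minimax theorem [18, Corollary 37.3.2] gives

$$\sup_{h\in\operatorname{conv}\mathscr A}\ \inf_{P}h=\inf_{P}\ \max_{h\in\mathscr A}h\ge0.$$

The supremum is attained by upper semicontinuity. $\square$

## 3. Second-order Necessary Optimality Conditions via the Value Function

We replace the derivatives of $\varphi$ by limits of the data along the ray $\bar x+td_1$. This adapts to moving constraints the envelope terms of Kawasaki [12] and of Páles and Zeidan [17].

**Definition 3.1.** Let $d_1\in\mathbb R^n$ and $a\in\mathbb R$. A *rival* is a pair $(y,e)\in S(\bar x)\times[-\infty,\infty)^{q+1}$ generated by sequences $t_k\downarrow0$ and $y_k\to y$ through

$$\frac{f(\bar x+t_kd_1,y_k)-\varphi(\bar x)-t_ka}{t_k^2/2}\to e_0,\qquad \frac{g_j(\bar x+t_kd_1,y_k)}{t_k^2/2}\to e_j\quad(1\le j\le q).$$

The set of rivals is denoted by $\mathscr R(d_1,a)$. A rival is *remote* if the sequences can be chosen with $|y_k-\bar y|/t_k\to\infty$.

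With the convention $0\cdot(-\infty)=0$, put $e[w]=e_0+\sum_jw_je_j$ and

$$\theta(y,e;r_1)=\max_{w\in\Lambda(\bar x,y)}\{e[w]+\nabla_x\ell(\bar x,y,w)r_1\}\in[-\infty,\infty).$$

**Lemma 3.1.** *Let $t_k\downarrow0$, $x_k=\bar x+t_kd_1+\frac12t_k^2r_1+o(t_k^2)$ and $\Phi_k=2(\varphi(x_k)-\varphi(\bar x)-t_ka)/t_k^2$.*

(i) *If $(t_k,y_k)$ generates a rival $(y,e)$, then $\limsup\Phi_k\le\theta(y,e;r_1)$.*

(ii) *If $y_k\in S(x_k)$ and $\limsup\Phi_k\le c<\infty$, then a subsequence of $(t_k,y_k)$ generates a rival with $\theta(y,e;r_1)\le c$.*

*Proof.* If $y_k\to y$, $\eta\in\mathbb R^m$ and $\psi$ is $f$ or some $g_j$, then

$$\psi(x_k,y_k+\tfrac12t_k^2\eta)=\psi(\bar x+t_kd_1,y_k)+\tfrac12t_k^2\nabla\psi(\bar x,y)(r_1,\eta)+o(t_k^2). \tag{3.1}$$

(i) The indices in $J_e=\{j\ge1\mid e_j>-\infty\}$ are active at $(\bar x,y)$. Suppose that $e_j+\nabla g_j(\bar x,y)(r_1,\eta)<0$ for all $j\in J_e$. By (3.1), $y_k+\frac12t_k^2\eta\in Y(x_k)$ for large $k$. Hence

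$$\limsup\Phi_k\le e_0+\nabla f(\bar x,y)(r_1,\eta).$$

By LMFCQ such $\eta$ exist, so they are dense in the polyhedron defined by the weak inequalities. The dual of the resulting linear program maximizes $e[w]+\nabla_x\ell(\bar x,y,w)r_1$ over those $w\in\Lambda(\bar x,y)$ that vanish off $J_e$. The infimum over $\eta$ is therefore $\theta(y,e;r_1)$, also when this value is $-\infty$.

(ii) Along a subsequence, $y_k\to y\in Y(\bar x)$ and the quotients in Definition 3.1 converge in $[-\infty,\infty]$. The bound on $\Phi_k$ gives $y\in S(\bar x)$. Taking $\eta=0$ in (3.1) yields

$$e_0+\nabla_xf(\bar x,y)r_1\le c,\qquad e_j+\nabla_xg_j(\bar x,y)r_1\le0.$$

Thus $(y,e)$ is a rival. Adding these inequalities with weights $1$ and $w_j$ proves the claim. $\square$

In particular,

$$\liminf_{t\downarrow0}\frac{\varphi(\bar x+td_1+\frac12t^2r_1)-\varphi(\bar x)-ta}{t^2/2}=\min_{(y,e)\in\mathscr R(d_1,a)}\theta(y,e;r_1), \tag{3.2}$$

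where the minimum is attained if there are rivals and is $+\infty$ otherwise.

**Theorem 3.1.** *Assume $\mathscr H(1)$–$\mathscr H(2)$, and let $\bar z$ be a local solution of (BOP) that is partially calm with constant $\kappa$. Let $d$ satisfy $G_i^\circ(\bar z,d)\le0$ for $i\in\bar I^G$ and $\nabla g_jd\le0$ for $j\in\bar I^g$. Put $a=\kappa F^\circ(\bar z,d)+\nabla f\,d$. Then no $r$ satisfies*

$$\kappa DF(d,r)+Df(d,r)<\theta(y,e;r_1)\quad\text{for all }(y,e)\in\mathscr R(d_1,a), \tag{3.3}$$

$$DG_i(d,r)<0\quad(i\in I_0^G), \tag{3.4}$$

$$Dg_j(d,r)<0\quad(j\in I_0^g). \tag{3.5}$$

*Proof.* Suppose that $r$ does, and put $z(t)=(x(t),y(t))=\bar z+td+\frac12t^2r$. By (2.1), $z(t)$ is feasible for (LLVF$[\kappa]$) when $t>0$ is small. Local optimality and (2.1) give

$$\begin{aligned}\varphi(x(t))-\varphi(\bar x)&\le\kappa\big(F(z(t))-F(\bar z)\big)+f(z(t))-f(\bar z)\\&\le ta+\tfrac12t^2\big(\kappa DF(d,r)+Df(d,r)\big)+o(t^2).\end{aligned}$$

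Lemma 3.1(ii) now produces a rival that violates (3.3). $\square$

**Remark 3.1.** In [6, Theorem 3.1], the radial derivatives $\varphi'$ and $\varphi''$ are assumed to exist, the direction satisfies $a\le\varphi'(\bar x,d_1)$, and the right-hand side of (3.3) is $\varphi'(\bar x,r_1)+\varphi''(\bar x,d_1)$. In that setting, apply Lemma 3.1(i) with $r_1=0$. There is no rival if $a<\varphi'(\bar x,d_1)$. Otherwise every rival has $\theta(y,e;0)\ge\varphi''(\bar x,d_1)$, and hence

$$\theta(y,e;r_1)\ge\min_{(y',w)\in K}\nabla_x\ell(\bar x,y',w)r_1+\varphi''(\bar x,d_1).$$

So Theorem 3.1 implies the statement of [6] with $\varphi'(\bar x,r_1)$ replaced by this minimum. The two agree if the active $y$-gradients are linearly independent on $S(\bar x)$ [8, Corollary 4.4]. In general a correction is needed.

**Example 3.1.** Let $F=x^2+y^2$, $G\equiv-1$, $f=y$ and $g=(x-y,\,-x-y,\,y-1)$. The set $\{g\le0\}$ is compact, LMFCQ holds at $\bar z=0$, and $S(0)=\{0\}$. We have $\varphi(x)=|x|$, so $\varphi'(0,r_1)=|r_1|$ and $\varphi''(0,\cdot)=0$. The origin solves (LLVF$[\kappa]$) for every $\kappa>0$. All hypotheses of [6, Theorem 3.1] therefore hold.

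For the critical direction $d=(1,1)$, that theorem asserts that

$$4\kappa+r_2-|r_1|<0,\qquad r_1-r_2<0$$

has no solution. However, $r=(-5\kappa,0)$ is one. The error is in Step 2(b) of its proof, where a difference quotient of $\varphi$ at $\bar x+td_1$ is bounded below by $\varphi'(\bar x,r_1)$. Formula (3.2) gives $r_1$ in place of $|r_1|$, and then the system is inconsistent.

To dualize (3.3), we select one multiplier for each rival. Related first-order conditions for generalized semi-infinite programs appear in [21].

**Definition 3.2.** A *cover* of a set of rivals is a compact, possibly empty, set $C\subset K\times\mathbb R$ such that each of these rivals $(y,e)$ admits a triple $(y,w,c)\in C$ with $c\le e[w]$.

In the setting of Remark 3.1, $K\times\{\varphi''(\bar x,d_1)\}$ is a cover. Explicit covers come from the classical auxiliary problem of sensitivity analysis [1, 4, 20]:

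$$\min_v\ \nabla^2\ell(\bar x,y,w)(\hat v,\hat v)\quad\text{s.t.}\quad \nabla g_j(\bar x,y)\hat v\ \begin{cases}=0,&w_j>0,\\ \le0,&w_j=g_j(\bar x,y)=0.\end{cases} \tag{$Q[y,w]$}$$

**Proposition 3.1.** *Let $(y,w)\in K$ satisfy SOSC$(y,w)$ and $\nabla_x\ell(\bar x,y,w)d_1\ge a$, with $f,g$ of class $C^2$ near $(\bar x,y)$. If $(t_k,y_k)$ generates a rival $(y,e)$, then $|y_k-y|=O(t_k)$ and $\nabla_x\ell(\bar x,y,w)d_1=a$. Moreover, $(Q[y,w])$ has a finite value, which is at most $e[w]$.*

*Proof.* Put $v_k=(y_k-y)/t_k$, and evaluate all derivatives at $(\bar x,y,w)$. By Taylor's formula,

$$\frac{2}{t_k}(\nabla_x\ell\,d_1-a)+\nabla^2\ell(\hat v_k,\hat v_k)+o(1+|v_k|^2)\to e[w]<\infty. \tag{3.6}$$

Suppose that $|v_k|\to\infty$ and $v_k/|v_k|\to u$ along a subsequence. Definition 3.1 gives $\nabla_yf\,u\le0$ and $\nabla_yg_ju\le0$ for active $j$. Since $w$ is a multiplier, $u$ is critical. But (3.6) gives $\nabla^2_{yy}\ell(u,u)\le0$, contradicting SOSC.

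Hence $(v_k)$ is bounded, and (3.6) forces $\nabla_x\ell\,d_1=a$. A cluster point $v$ satisfies $\nabla g_j\hat v\le0$ for active $j$, and

$$\nabla f\,\hat v\le a=\nabla f\,\hat v+\sum_jw_j\nabla g_j\hat v.$$

So $v$ is feasible for $(Q[y,w])$, and by (3.6) its objective value is $e[w]$. The recession cone of the feasible set is the critical cone, so the objective is coercive and the optimal value is finite. $\square$

Suppose that $S(\bar x)$ is finite and that such a multiplier is chosen at each of its points. The triples $(y,w,\operatorname{val}Q[y,w])$ with $\nabla_x\ell(\bar x,y,w)d_1=a$ and finite value then form a cover.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let $C$ be any cover of $\mathscr R(d_1,a)$. Then there are finitely many $(y^s,w^s,c_s)\in C$ and nonnegative numbers $\mu_s$, $\alpha_i$ $(i\in I_0^G)$, $\beta_j$ $(j\in I_0^g)$, not all zero, such that, with $\lambda=\sum_s\mu_s$,*

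$$0\in\lambda\kappa\,\partial F(\bar z)+\lambda\nabla f-\sum_s\mu_s(\nabla_x\ell(\bar x,y^s,w^s),0)+\sum_i\alpha_i\partial G_i(\bar z)+\sum_j\beta_j\nabla g_j, \tag{3.7}$$

$$\lambda\kappa F^{\circ\circ}(\bar z,d)+\lambda f^{\circ\circ}(\bar z,d)-\sum_s\mu_sc_s+\sum_i\alpha_iG_i^{\circ\circ}(\bar z,d)+\sum_j\beta_jg_j^{\circ\circ}(\bar z,d)\ge0. \tag{3.8}$$

*Conversely, whether or not $\bar z$ is optimal, the existence of such multipliers for every cover implies that (3.3)–(3.5) is inconsistent.*

*Proof.* The inequalities

$$\kappa DF(d,r)+Df(d,r)<c+\nabla_x\ell(\bar x,y,w)r_1,\qquad (y,w,c)\in C,$$

imply (3.3). Write each Clarke derivative as a maximum over subgradients. These inequalities, together with (3.4)–(3.5), become a compact family of strict affine inequalities in $r$, which is inconsistent by Theorem 3.1. Lemma 2.2 gives a convex combination that is nonnegative on $\mathbb R^{n+m}$. Its linear part vanishes, which is (3.7), and its constant term is nonnegative, which is (3.8).

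Conversely, let $r$ solve (3.3)–(3.5). By attainment in (3.2), some real $\bar c>\kappa DF(d,r)+Df(d,r)$ is a lower bound for all the values $\theta(y,e;r_1)$. Then

$$\{(y,w,\bar c-\nabla_x\ell(\bar x,y,w)r_1)\mid (y,w)\in K\}$$

is a cover. For this cover, applying (3.7) to $r$ and adding (3.8) shows that a nontrivial nonnegative combination of negative numbers is nonnegative. This is impossible. $\square$

## 4. Second-order Necessary Optimality Conditions without Partial Calmness

Without an exact penalty, a descent arc has to consist of true lower-level solutions. To construct such arcs, we add the assumption

- $\mathscr H(3)$: $f$ and $g$ are $C^3$ near $\bar z$, and CR$_z$ or CR$_y$ holds.

Fix $d_1$ and $w\in\Lambda(\bar z)$. Put $L=\ell(\cdot,\cdot,w)$, $H=\nabla^2_{yy}L$ and $E_1=\{j\mid w_j>0\}$. Let $V$ be the set of global solutions of $(Q[\bar y,w])$. This problem may be nonconvex, so $V$ may contain several points.

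For a feasible $v$, let $M(v)$ be the set of $\omega\in\mathbb R^q$ such that

$$\nabla^2L(\hat v,(0,\eta))+\sum_j\omega_j\nabla_yg_j\eta=0\quad\text{for all }\eta\in\mathbb R^m,$$

with $\omega_j\ge0$ for $j\notin E_1$, and $\omega_j=0$ if $j\notin\bar I^g$ or $\nabla g_j\hat v<0$. The constraints of $(Q[\bar y,w])$ are linear, so $M(v)\ne\emptyset$ for $v\in V$.

We call $(d,w,\omega)$ *admissible* if $d_2\in V$ and $\omega\in M(d_2)$. For such a triple, put $E_2=E_1\cup\{j\mid\omega_j\ne0\}\subset I_0^g$ and define

$$\Gamma(v,\omega';r_1)=\nabla^2L(\hat v,(r_1,0))+\tfrac13\nabla^3L(\hat v,\hat v,\hat v)+\sum_j\omega_j'\big(\nabla_xg_jr_1+\nabla^2g_j(\hat v,\hat v)\big),$$

$$\pi(r)\eta=\nabla^2L(r,(0,\eta))+\nabla^3L(d,d,(0,\eta))+2\sum_j\omega_j\nabla^2g_j(d,(0,\eta)),$$

$$\Delta(r,\eta)=H(\eta,\eta)+2\pi(r)\eta.$$

The *comparison system* in the unknown $r$ is

$$Dg_j(d,r)=0\quad(j\in E_2),\qquad Dg_j(d,r)\le0\quad(j\in I_0^g\setminus E_2), \tag{4.1}$$

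$$Df(d,r)<\theta(y,e;r_1)\quad\text{for all remote }(y,e)\in\mathscr R(d_1,\nabla f\,d), \tag{4.2}$$

$$\Gamma(d_2,\omega;r_1)<\sup_{\omega'\in M(v)}\Gamma(v,\omega';r_1)\quad\text{for all }v\in V\setminus\{d_2\}, \tag{4.3}$$

$$\inf\{\Delta(r,\eta)/|\eta|\ :\ \eta\in P(r),\ |\eta|\ge\delta\}>0\quad\text{for all }\delta>0. \tag{4.4}$$

Here $P(r)$ is the polyhedron of all $\eta$ for which $r+(0,\eta)$ satisfies (4.1). The *weak system* is obtained by making the inequalities (4.2)–(4.4) nonstrict.

Conditions (4.2), (4.3) and (4.4) concern competitors whose distance from the arc is much larger than $t$, of order $t$, and $o(t)$, respectively. They compare lower-level values at orders $t^2$, $t^3$ and $t^4$.

Since $\nabla f\,d=\nabla_xL\,d_1$, Proposition 3.1 shows that SOSC$(\bar y,w)$ excludes remote rivals with $y=\bar y$. We also note that (4.1) and $\omega\in M(d_2)$ imply

$$\nabla^2L(d,r)+\tfrac13\nabla^3L(d,d,d)=\Gamma(d_2,\omega;r_1). \tag{4.5}$$

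**Lemma 4.1.** *Assume $\mathscr H(1)$ and $\mathscr H(3)$. If $(d,w,\omega)$ is admissible and $r$ solves (4.1)–(4.4), then $\operatorname{gph}S$ contains a $(d,r)$-arc.*

*Proof.* By (4.1), the parabola $\bar z+td+\frac12t^2r$ violates the relations $g\le0$ and $g_j=0$ $(j\in E_2)$ by $o(t^2)$. We first correct it to a $(d,r)$-arc $z^0(t)=(x(t),y^0(t))$ with $g(z^0(t))\le0$.

- Under CR$_z$, we apply Lemma 2.1 in the variable $z$. This also gives $g_j(z^0(t))=0$ for $j\in E_2$.
- Under CR$_y$, we add an $o(t^2)$ multiple of an LMFCQ direction.

Choose any $y(t)\in S(x(t))$. We claim that $(x(t),y(t))$ is a $(d,r)$-arc. It suffices to verify the expansion along a subsequence of an arbitrary sequence $t_k\downarrow0$. Write $z_k=(x_k,y_k)=(x(t_k),y(t_k))$.

**Step 1: comparison at order two.** We have

$$\varphi(x_k)=f(z_k)\le f(z^0(t_k))=\varphi(\bar x)+t_k\nabla f\,d+\tfrac12t_k^2Df(d,r)+o(t_k^2).$$

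If $v_k=(y_k-\bar y)/t_k$ were unbounded, Lemma 3.1(ii) would give a remote rival violating (4.2). So we may assume that $v_k\to v$. Feasibility gives $\nabla g_j\hat v\le0$ for $j\in\bar I^g$.

Substitute $f=L-w^\top g$ in $f(z_k)\le f(z^0(t_k))$. The linear terms of $L$ cancel, because $\nabla_yL=0$ and the two points have the same $x$-component. Hence

$$\sum_{j\in E_1}w_j|g_j(z_k)|+\tfrac12t_k^2\big(\nabla^2L(\hat v,\hat v)-\nabla^2L(d,d)\big)\le o(t_k^2).$$

Thus $g_j(z_k)=O(t_k^2)$ for $j\in E_1$, so $v$ is feasible for $(Q[\bar y,w])$. The difference in parentheses is then nonnegative. It follows that $v\in V$ and that $g_j(z_k)=o(t_k^2)$ for $j\in E_1$.

**Step 2: comparison points.** Let $E\subset E_2$ be such that $g_j(z_k)=o(t_k^2)$ for $j\in E$. We claim that there are points $\tilde z_k=(x_k,\tilde y_k)=z^0(t_k)+o(t_k^2)$ with

$$g(\tilde z_k)\le0,\qquad g_j(\tilde z_k)\ge g_j(z_k)\quad(j\in E).$$

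Under CR$_z$, take $\tilde z_k=z^0(t_k)$. Under CR$_y$, apply Lemma 2.1 to the system

$$g_j(x_k,\cdot)=g_j(z_k)\quad(j\in E),\qquad g_j(x_k,\cdot)\le0\quad(j\in\bar I^g\setminus E).$$

It is solved by $y_k\to\bar y$, and $y^0(t_k)$ violates it by $o(t_k^2)$. This proves the claim. Since $y_k\in S(x_k)$, we obtain

$$\ell(z_k,w')\le\ell(\tilde z_k,w')\quad\text{for every }w'\ge0\text{ supported in }E. \tag{4.6}$$

**Step 3: comparison at order three.** Fix $\omega'\in M(v)$, and put

$$u_k=v_k-v,\qquad \sigma_k=\frac1{t_k}\sum_{j\notin E_1}\omega_j'|g_j(z_k)|\ge0,\qquad J_v=\{j\in\bar I^g\mid\nabla g_j\hat v=0\}.$$

For $j\in J_v$,

$$g_j(z_k)/t_k=\nabla_yg_ju_k+\tfrac12t_k\big(\nabla_xg_jr_1+\nabla^2g_j(\hat v,\hat v)\big)+o(t_k). \tag{4.7}$$

The definition of $M(v)$ gives

$$\nabla^2L(\hat v_k,\hat v_k)-\nabla^2L(\hat v,\hat v)=H(u_k,u_k)-2\sum_j\omega_j'\nabla_yg_ju_k.$$

Use (4.6) with $E=E_1$ and $w'=w$, expand $L$ to third order, and divide by $t_k^2/2$. With the last identity, (4.5), (4.7) and $\nabla^2L(\hat v,\hat v)=\nabla^2L(d,d)$, we get

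$$H(u_k,u_k)+2\sigma_k+t_k\big(\Gamma(v,\omega';r_1)-\Gamma(d_2,\omega;r_1)\big)\le o(t_k). \tag{4.8}$$

The first term may be negative. To control it, let $T$ be the cone of all $u$ with $\nabla_yg_ju\le0$ for $j\in J_v$, with equality when $j\in E_1$ or $\omega_j'\ne0$. For $u\in T$ and small $s>0$, the point $v+su$ is feasible for $(Q[\bar y,w])$, and its value exceeds that of $v$ by $s^2H(u,u)$. Hence $H(u,u)\ge0$ on $T$.

By (4.7) and Hoffman's lemma, $\operatorname{dist}(u_k,T)=O(t_k+\sigma_k)$. Comparing $u_k\to0$ with its projection onto $T$ gives $H(u_k,u_k)\ge-o(t_k+\sigma_k)$. So (4.8) implies

$$\sigma_k+t_k\big(\Gamma(v,\omega';r_1)-\Gamma(d_2,\omega;r_1)\big)\le o(t_k).$$

Thus $\Gamma(v,\omega';r_1)\le\Gamma(d_2,\omega;r_1)$ for every $\omega'\in M(v)$, and (4.3) forces $v=d_2$. Taking now $\omega'=\omega$ gives $\sigma_k=o(t_k)$. Therefore $g_j(z_k)=o(t_k^2)$ for all $j\in E_2$.

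**Step 4: comparison at order four.** Use Step 2 again, now with $E=E_2$ and $w'=w+t_k\omega$, which is nonnegative for large $k$. Put $h_k=y_k-\tilde y_k=o(t_k)$ and $\eta_k=2h_k/t_k^2$. Since $\omega\in M(d_2)$,

$$\nabla_y\ell(\tilde z_k,w+t_k\omega)=\tfrac12t_k^2\pi(r)+o(t_k^2).$$

On the segment $[\tilde z_k,z_k]$, the $y$-Hessian of $\ell(\cdot,\cdot,w+t_k\omega)$ is $H+O(t_k)$. As $t_k|h_k|^2=o(t_k^2)|h_k|$, inequality (4.6) yields

$$\Delta(r,\eta_k)\le o(1)|\eta_k|.$$

For $j\in I_0^g$, we also have

$$2g_j(z_k)/t_k^2=Dg_j(d,r)+\nabla_yg_j\eta_k+o(1),$$

because the linearization error between $\tilde z_k$ and $z_k$ is $O(t_k|h_k|)=o(t_k^2)$. The left-hand side is nonpositive, and it tends to zero for $j\in E_2$. Hoffman's lemma gives $\eta_k'\in P(r)$ with $\eta_k'-\eta_k\to0$. Consequently

$$\Delta(r,\eta_k')\le o(1)(1+|\eta_k'|),$$

and (4.4) forces $\eta_k'\to0$. Hence $z_k=\tilde z_k+o(t_k^2)$, as required. $\square$

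We can now state the main result.

**Theorem 4.1.** *Let $\bar z$ be a local solution of (BOP), and assume $\mathscr H(1)$–$\mathscr H(3)$. Let $(d,w,\omega)$ be any admissible triple with $F^\circ(\bar z,d)\le0$ and $G_i^\circ(\bar z,d)\le0$ for $i\in\bar I^G$. Then no solution $r$ of (4.1)–(4.4) satisfies*

$$DF(d,r)<0\ \text{ if }F^\circ(\bar z,d)=0,\qquad DG_i(d,r)<0\quad(i\in I_0^G). \tag{4.9}$$

*Proof.* For such an $r$, Lemma 4.1 gives a $(d,r)$-arc $z(t)$ in $\operatorname{gph}S$. By (2.1) and (4.9), $G(z(t))<0$ and $F(z(t))<F(\bar z)$ for small $t>0$. This contradicts local optimality. $\square$

The next result measures how much the comparison system can lose.

**Theorem 4.2.** *Assume $\mathscr H(1)$ and $\mathscr H(3)$.*

(i) *Let CR$_y$ hold. If $\operatorname{gph}S$ contains a $(d,r)$-arc, then $r$ solves the weak system for some admissible $(d,w,\omega)$.*

(ii) *Let $r$ solve the weak system for an admissible $(d,w,\omega)$. Put $A=\{j\in I_0^g\mid Dg_j(d,r)=0\}$, and suppose that $H$ is nondegenerate on $N=\{\eta\mid\nabla_yg_j\eta=0,\ j\in A\}$. Suppose also that there are $r^0$ and $\rho_j>0$, $j\in A$, such that*

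- *$\nabla g_jr^0=0$ for $j\in\bar I^g$;*
- *$\nabla^2L(r^0,(0,\eta))+\sum_{j\in A}\rho_j\nabla_yg_j\eta=0$ for all $\eta$;*
- *$\nabla f\,r^0<\nabla_x\ell(\bar x,y,w')r_1^0$ for all remote $(y,e)\in\mathscr R(d_1,\nabla f\,d)$ and all $w'\in\Lambda(\bar x,y)$.*

*Then $r+\varepsilon r^0$ solves (4.1)–(4.4) for every $\varepsilon>0$, and $\operatorname{gph}S$ contains a $(d,r)$-arc. In particular, the conclusion of Theorem 4.1 extends to this $r$.*

*Proof.* (i) Let $z(t)$ be the arc. Since $\varphi(x(t))=f(z(t))$ for all small $t$, Lemma 3.1(i) gives the weak form of (4.2).

Take $t_k\downarrow0$ and $z_k=(x_k,y_k)=z(t_k)$. LMFCQ persists near $\bar z$, so there are multipliers $w_k\in\Lambda(z_k)$. By Carathéodory's theorem and passage to a subsequence, they can be taken supported in a fixed set $B$ of indices that are active at $z_k$ and have independent $y$-gradients there. By CR$_y$, these gradients are independent at $\bar z$.

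Thus $w_k$ is the value at $z_k$ of a $C^1$ function, namely the least-squares multiplier supported in $B$. So $w_k=w+t_k\omega+o(t_k)$ with $w\in\Lambda(\bar z)$ and $E_2\subset B$. Expanding the lower-level KKT relations at $z_k$ shows that $d_2$ is feasible for $(Q[\bar y,w])$, that $\omega\in M(d_2)$, and that (4.1) holds.

Let $E\subset B$ and $\nu\in\{1,2\}$. Suppose that a sequence tending to $\bar y$ violates $g(x_k,\cdot)\le0$ and $g_j(x_k,\cdot)=0$ $(j\in E)$ by $o(t_k^\nu)$. Since $y_k$ solves this system, Lemma 2.1 corrects the sequence by $o(t_k^\nu)$ to exact solutions $y_k'$. These satisfy $\ell(z_k,w')\le\ell(x_k,y_k',w')$ for all $w'$ supported in $E$. We use this three times.

(a) Take $E=E_1$, $w'=w$, $\nu=1$ and the sequence $\bar y+t_kv$, with $v$ feasible for $(Q[\bar y,w])$. The terms of order two give $\nabla^2L(d,d)\le\nabla^2L(\hat v,\hat v)$. So $d_2\in V$.

(b) Let $v\in V$. Let $\eta$ satisfy $Dg_j(\hat v,(r_1,\eta))\le0$ for $j\in J_v$, with equality on $E_1$. Take $E=E_1$, $w'=w$, $\nu=2$ and the sequence $\bar y+t_kv+\frac12t_k^2\eta$. By (4.5), the terms of order three give

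$$\Gamma(d_2,\omega;r_1)\le\nabla^2L(\hat v,(r_1,\eta))+\tfrac13\nabla^3L(\hat v,\hat v,\hat v).$$

Minimizing the right-hand side over these $\eta$ is a linear program. Its dual maximizes $\Gamma(v,\cdot\,;r_1)$ over the nonempty set $M(v)$, so the two values coincide, possibly at $+\infty$. This is the weak form of (4.3).

(c) Take $E=E_2$, $w'=w+t_k\omega$, $\nu=2$ and the sequence $y_k+\frac12t_k^2\eta$, with $\eta\in P(r)$. The expansion in Step 4 of Lemma 4.1 gives $\Delta(r,\eta)\ge0$.

(ii) Small elements of $N$ lie in $P(r)$, where $\Delta(r,\cdot)\ge0$. Hence $\pi(r)$ vanishes on $N$ and $H$ is positive semidefinite there. By nondegeneracy, $H$ is positive definite on $N$.

Passing from $r$ to $r+\varepsilon r^0$ changes neither (4.1) nor $P(r)$. Testing with a multiplier that attains $\theta(y,e;r_1)$ shows that (4.2) becomes strict.

For $\omega'\in M(v)$, the value $\Gamma(v,\omega';\cdot)$ increases by $\varepsilon\nabla^2L(\hat v,r^0)$. The gap in (4.3) therefore increases by

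$$\varepsilon\nabla^2L(r^0,(0,v-d_2))=\varepsilon\sum_{j\in A}\rho_j|\nabla g_j\hat v|.$$

If this vanishes, then $v-d_2\in N$. Since $\omega$ is supported in $A$, we then have

$$0=\nabla^2L(\hat v,\hat v)-\nabla^2L(d,d)=H(v-d_2,v-d_2),$$

so $v=d_2$. Thus (4.3) becomes strict.

Finally, for $\eta\in P(r)$,

$$\Delta(r+\varepsilon r^0,\eta)=\Delta(r,\eta)+2\varepsilon\sum_{j\in A}\rho_j|\nabla_yg_j\eta|.$$

Both terms are nonnegative, and their sum is positive if $\eta\ne0$. Let $\eta_k\in P(r)$ with $|\eta_k|\to\infty$ and $\eta_k/|\eta_k|\to u$. If $u\notin N$, the second term grows linearly. If $u\in N$, the first grows quadratically. This proves (4.4).

By Lemma 4.1, the distance from $\bar z+td+\frac12t^2r$ to $\operatorname{gph}S$ is at most $\frac12\varepsilon t^2|r^0|+o(t^2)$. Since $\varepsilon>0$ is arbitrary, this distance is $o(t^2)$. $\square$

**Remark 4.1.** (a) Suppose that $S(\bar x)=\{\bar y\}$ and SOSC$(\bar y,w)$ holds. Then there are no remote rivals. In this case $r^0$ exists whenever the Jacobian of $z\mapsto(\nabla_yL(z),(g_j(z))_{j\in\bar I^g})$ is onto at $\bar z$.

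(b) Suppose that $S(\bar x)=\{\bar y\}$, that CR$_y$ holds, and that for every $w$ the form $H$ is positive definite on $\{\eta\mid\nabla_yg_j\eta=0,\ j\in E_1\}$. This is the strongly stable situation of [14]. Conditions (4.2) and (4.3) are then void, and (4.4) is equivalent to its weak form. So (4.1) and (4.4) characterize the parabolic arcs in $\operatorname{gph}S$. Conditions (4.2) and (4.3) are what must be added when solutions compete.

(c) Theorem 4.1 gives no information for triples whose comparison system is inconsistent. This is always the case if no lower-level constraint is active and $H$ is singular.

(d) The rank condition cannot be dropped. Let

$$F=x-y_1-\tfrac14x^2,\quad G=-x,\quad f=y_2+(y_1-x)^2,\quad g=(-y_2,\ x^2y_1-y_2,\ |y|^2-1).$$

For small $x\ge0$, the follower chooses $y_1=x-\frac12x^2$, so $\bar z=0$ is a local solution. Yet for $d=(1,(1,0))$, $w=(1,0,0)$ and $\omega=0$, the vector $r=0$ satisfies (4.1)–(4.4) and (4.9).

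**Example 4.1.** Let $x\in\mathbb R^2$, $g=(-y_1,-y_2,y_1-1,y_2-1)$, $G=-x$ and

$$F=x_1-x_2+2y_2+\tau x_1^2,\qquad f=y_1^2+y_2^2+4y_1y_2+y_1^3-2x_1y_1-2x_2y_2,$$

where $\tau\in\mathbb R$. At $\bar z=0$, we have $S(0)=\{0\}$ and $w=0$. Assumptions $\mathscr H(1)$–$\mathscr H(3)$ and SOSC hold, but $H$ is indefinite.

For small $x\ge0$, the lower-level solutions therefore lie on the axes. The two candidates are:

- $(s(x_1),0)$, where $2s+3s^2=2x_1$, with value $-x_1^2+x_1^3+O(x_1^4)$;
- $(0,x_2)$, with value $-x_2^2$.

Partial calmness fails, since $\kappa F+f-\varphi=-\kappa t+t^2$ at $x=(0,t)$, $y=0$. The KKT reformulation fails as well. Indeed, for $x=(t,\frac32t)$, the point $(s(t),0)$ is a strict local minimizer of the follower, and $F<0$ there.

Take $d=((1,1),(1,0))$. Then $V=\{(1,0),(0,1)\}$ and $\omega=(0,2,0,0)$, and there are no remote rivals. Write $r=((b_1,b_2),(b_3,b_4))$. We find $\Gamma(v,\omega';r_1)=2v_1^3-2v_1b_1-2v_2b_2$. Conditions (4.1), (4.3), (4.4) and (4.9) become

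$$b_4=0,\qquad b_1-b_2>1,\qquad b_3=b_1-3,\qquad b_1-b_2+2\tau<0.$$

By Theorem 4.1, local optimality requires $\tau\ge-\frac12$.

This threshold is sharp. The first candidate is optimal exactly when $x_2\le x_1-\frac12x_1^2+O(x_1^3)$, and then $F\ge(\tau+\frac12)x_1^2+O(x_1^3)$. At the second candidate, $F=x_1+x_2+\tau x_1^2$. Hence $\bar z$ is a local solution for every $\tau>-\frac12$. The threshold comes entirely from the cubic comparison (4.3).

We turn to the dual conditions. Fix an admissible triple and a set $A$ with $E_2\subset A\subset I_0^g$ such that

$$H(\eta,\eta)>0\ \text{ whenever }\ \eta\ne0,\ \ \nabla_yg_j\eta=0\ (j\in E_2),\ \ \nabla_yg_j\eta\le0\ (j\in A\setminus E_2). \tag{4.10}$$

Let $P_A$ be the polyhedron of all $(r,\rho)$ satisfying

$$Dg_j(d,r)=0\ \ (j\in A),\qquad Dg_j(d,r)\le0\ \ (j\in I_0^g\setminus A),$$

$$\pi(r)+\sum_{j\in A}\rho_j\nabla_yg_j=0,\qquad \rho_j\ge0\ \ (j\in A\setminus E_2).$$

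A *tie cover* is a compact set of pairs $(v,\omega')$, with $v\in V\setminus\{d_2\}$ and $\omega'\in M(v)$, in which every such $v$ occurs. One exists under SOSC$(\bar y,w)$ and (4.10). Indeed, $V$ is then compact, $d_2$ is isolated in $V$, the graph of $M$ is closed, and Hoffman's lemma provides uniformly bounded elements of the sets $M(v)$.

**Theorem 4.3.** *Under the assumptions of Theorem 4.1, let $A$ satisfy (4.10) and $P_A\neq\emptyset$. Let $C$ be a cover of the remote rivals in $\mathscr R(d_1,\nabla f\,d)$, and let $C'$ be a tie cover. Then there exist*

- *finitely many $(y^s,w^s,c_s)\in C$ and $(v^l,\omega^l)\in C'$;*
- *nonnegative $\lambda$, $\alpha_i$ $(i\in I_0^G)$, $\mu_s$, $\nu_l$, not all zero, with $\lambda F^\circ(\bar z,d)=0$;*
- *numbers $\beta_j$ $(j\in I_0^g)$ that are nonnegative for $j\notin A$;*
- *$u\in\mathbb R^m$ with $\nabla_yg_ju=0$ on $E_2$ and $\nabla_yg_ju\ge0$ on $A\setminus E_2$,*

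*such that, with the affine functions $\gamma_l=\Gamma(d_2,\omega;\cdot)-\Gamma(v^l,\omega^l;\cdot)$,*

$$\begin{aligned}0\in{}&\lambda\,\partial F(\bar z)+\sum_i\alpha_i\partial G_i(\bar z)+\sum_j\beta_j\nabla g_j+\nabla^2L(\cdot,(0,u))\\&+\sum_s\mu_s\big(\nabla f-(\nabla_x\ell(\bar x,y^s,w^s),0)\big)+\sum_l\nu_l(\nabla_{r_1}\gamma_l,0),\end{aligned} \tag{4.11}$$

$$\begin{aligned}0\le{}&\lambda F^{\circ\circ}(\bar z,d)+\sum_i\alpha_iG_i^{\circ\circ}(\bar z,d)+\sum_j\beta_j\nabla^2g_j(d,d)+\pi(0)u\\&+\sum_s\mu_s\big(\nabla^2f(d,d)-c_s\big)+\sum_l\nu_l\gamma_l(0).\end{aligned} \tag{4.12}$$

*Proof.* Let $(r,\rho)\in P_A$. Then (4.1) holds. Every $\eta\in P(r)$ lies in the cone of (4.10) and satisfies $\pi(r)\eta=-\sum_{j\in A}\rho_j\nabla_yg_j\eta\ge0$. Hence $\Delta(r,\eta)\ge c_0|\eta|^2$ for some $c_0>0$, which gives (4.4).

Conditions (4.2) and (4.3) follow from

$$Df(d,r)<c+\nabla_x\ell(\bar x,y,w')r_1\quad\text{for all }(y,w',c)\in C,$$

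$$\Gamma(d_2,\omega;r_1)<\Gamma(v,\omega';r_1)\quad\text{for all }(v,\omega')\in C'.$$

Together with (4.9), written in terms of subgradients, these form a compact family of strict affine inequalities. By Theorem 4.1, the family is inconsistent on $P_A$. Lemma 2.2 gives a convex combination $h(r)$ that is nonnegative on $P_A$. Its weights are $\lambda,\alpha_i,\mu_s,\nu_l$.

By linear programming duality, there are $u$ and $\beta$, with $\beta_j\ge0$ for $j\notin A$, such that

$$h(r)+\sum_{j\in I_0^g}\beta_jDg_j(d,r)+\pi(r)u+\sum_{j\in A}\rho_j\nabla_yg_ju\ge0$$

for all $r$ and all $\rho$ that are nonnegative on $A\setminus E_2$. The coefficients of $\rho$ give the sign conditions on $u$. The coefficient of $r$ gives (4.11), and the value at the origin gives (4.12). $\square$

In Example 4.1, take $A=\{2\}$ and $C=\emptyset$. Up to scaling, (4.11) forces $\lambda=1$, $\nu=\frac12$, $\beta_2=2$ and $u=0$. Then (4.12) reads $2\tau+1\ge0$. In particular, the multiplier $\nu$ of the cubic comparison cannot be omitted.

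## Conclusion

Under $\mathscr H(1)$–$\mathscr H(2)$ and partial calmness, we obtained a corrected form of the main theorem of [6] that needs no derivative of the value function and has an equivalent dual form. For $C^3$ lower-level data with constant rank, we replaced partial calmness by a direct comparison of competing responses. Under the assumptions of Theorem 4.2, this comparison describes the parabolic arcs in $\operatorname{gph}S$ exactly. Sufficient conditions, and followers whose ties persist beyond the orders compared here, remain to be studied.

## References

[1] A. Auslender, R. Cominetti, First and second order sensitivity analysis of nonlinear programs under directional constraint qualification conditions, Optimization 21 (1990), 351–363.

[2] K. Bai, W. Yao, J. J. Ye, J. Zhang, Directional first order approach for a class of bilevel programs, arXiv:2602.22573, 2026.

[3] M. Benko, H. Gfrerer, J. J. Ye, J. Zhang, J. Zhou, Second-order optimality conditions for optimization problems with generalized equation constraints, arXiv:2604.25044, 2026.

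[4] J. F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[5] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[6] Z. Dardour, L. Lafhim, E. M. Kalmoun, Primal and dual second-order necessary optimality conditions in bilevel programming, J. Appl. Numer. Optim. 6 (2024), 153–175.

[7] S. Dempe, N. Gadhi, Second order optimality conditions for bilevel set optimization problems, J. Global Optim. 47 (2010), 233–245.

[8] J. Gauvin, F. Dubeau, Differential properties of the marginal function in mathematical programming, Math. Program. Stud. 19 (1982), 101–119.

[9] R. Henrion, T. Surowiec, On calmness conditions in convex bilevel programming, Appl. Anal. 90 (2011), 951–970.

[10] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263–265.

[11] R. Janin, Directional derivative of the marginal function in nonlinear programming, Math. Program. Stud. 21 (1984), 110–126.

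[12] H. Kawasaki, The upper and lower second order directional derivatives of a sup-type function, Math. Program. 41 (1988), 327–339.

[13] B. Khatana, G. Panda, Second-order optimality conditions for bilevel optimization problems using parabolic directional derivatives, preprint, Optimization Online, 2026.

[14] X. Liu, M. Xu, L. Zhang, Second-order optimality conditions for nonsmooth constrained optimization with applications to bilevel programming, arXiv:2511.02439, 2025.

[15] P. Mehlitz, A. B. Zemkoho, Sufficient optimality conditions in bilevel programming, Math. Oper. Res. 46 (2021), 1573–1598.

[16] L. Minchenko, S. Stakhovski, Parametric nonlinear programming problems under the relaxed constant rank condition, SIAM J. Optim. 21 (2011), 314–332.

[17] Z. Páles, V. M. Zeidan, Nonsmooth optimum problems with constraints, SIAM J. Control Optim. 32 (1994), 1476–1502.

[18] R. T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

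[19] J.-J. Rückmann, A. Shapiro, Second-order optimality conditions in generalized semi-infinite programming, Set-Valued Anal. 9 (2001), 169–186.

[20] A. Shapiro, Sensitivity analysis of nonlinear programs and differentiability properties of metric projections, SIAM J. Control Optim. 26 (1988), 628–645.

[21] O. Stein, First-order optimality conditions for degenerate index sets in generalized semi-infinite optimization, Math. Oper. Res. 26 (2001), 565–582.

[22] J. J. Ye, D. L. Zhu, Optimality conditions for bilevel programming problems, Optimization 33 (1995), 9–27.
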